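\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{deff}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{A Quasi-Polynomial Approximation Scheme for Resource Allocation in Orthogonal Multi-Relay Decode-and-Forward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
This paper studies joint power allocation, channel allocation and relay selection in decode-and-forward (DF) networks where a message may pass through any number of relays, each of which combines all earlier transmissions. Channels are orthogonal and arbitrarily divisible, gains are fixed and known, and power budgets are averages. With one relay per link, the problem is a convex program of polynomial size. Without this restriction one must also choose a decoding order, and the known exact algorithms take exponential time even for one message. We give a deterministic algorithm that attains a fraction $1-\epsilon$ of the optimal weighted or max-min throughput. For $n$ nodes, arbitrary gains and any number of unicast streams, its running time is $(n/\epsilon)^{O(\epsilon^{-3}\log^3(n/\epsilon))}$ times a polynomial in the input length. With $k$ destinations per stream, the exponent is multiplied by $k$. The same method gives approximation schemes for minimum-energy and minimum-delay accumulative routing without per-packet energy caps. The main step is to show that relays can be selected almost optimally from a polylogarithmic sample of the past transmissions. We also prove that, under the Exponential Time Hypothesis, quasi-polynomial time is necessary for general gains.
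\end{abstract}

\section{Introduction}

In decode-and-forward (DF) relaying, a relay recovers the message of a source and sends it again, and the destination combines the two signals \cite{Laneman}. The throughput of a network built in this way depends on which relays are selected and on how power and channel resources are divided among them. Sun, Mao, Zhong, Xiao, Zhou and Shroff \cite{Sun} studied this joint problem for many streams, with a power budget at each node and a channel budget at each control node. They assumed that a DF link contains one relay. All candidate links can then be listed, and the problem is a convex program of polynomial size. For longer routes they proposed to concatenate such links.

DF relaying itself does not need this assumption. A message can pass through many relays, and each of them can accumulate what it overhears from all its predecessors \cite{Maric,Chen,Draper}. Chen et al.\ \cite{Chen} showed that accumulation can beat shortest-path routing by an unbounded factor in energy, whereas a link with one relay saves only a constant factor. Finding the best throughput that DF can deliver therefore requires optimizing over long chains of cooperating relays.

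This problem is much harder. The cost of reaching the next relay depends on the whole history of the message, so shortest-path methods do not apply. For a fixed decoding order, the best allocation is a linear program in the models of \cite{Maric,Draper}, but there are factorially many orders. Chen et al.\ \cite{Chen} and Draper et al.\ \cite{Draper} search among them heuristically. Urgaonkar and Neely \cite{UN} reduced the exact search for one unicast message to the $2^n$ subsets of relays. Ong and Motani \cite{Ong} studied the choice of a DF route when the node powers are given. The set-cover reductions in this literature use additional features: a cap on the energy that a node may spend on one packet \cite{Chen}, or a deadline or many destinations \cite{Baghaie}. To our knowledge, no subexponential-time algorithm with a constant approximation ratio was known for general gains, even for one unicast message.

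In this paper, we remove the one-relay assumption from the problem of \cite{Sun}. We keep its orthogonal channels, fixed gains and individual budgets, and we treat channel resources as arbitrarily divisible. Our contributions are the following.

\begin{itemize}
\item For arbitrary gains and linear costs, we compute a DF schedule for one message whose cost is within a factor $1+\epsilon$ of the minimum (Theorem~\ref{thm:schedule}). For fixed $\epsilon$, one destination and polynomially many transmission modes, the time is $n^{O(\log^3 n)}$ times a polynomial in the input length. This covers minimum-energy accumulative routing without energy caps \cite{Chen} and the minimum-delay routing problem of \cite{UN}.

\item We use this algorithm to solve the network problem to within a factor $1-\epsilon$, for both weighted and max-min throughput (Theorem~\ref{thm:network}). For fixed $\epsilon$, the time is quasi-polynomial for any number of streams, provided that each has at most polylogarithmically many destinations. The max-min version approximates the DF rate region of this model in any prescribed direction.

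\item Under the Exponential Time Hypothesis (ETH), neither problem has a polynomial-time approximation scheme for general gains. The exponent of the running time must grow almost logarithmically with the input length (Theorem~\ref{thm:lower}).
\end{itemize}

The closest earlier idea is the wavepath property of \cite{Chen} and \cite[Theorem~1]{UN}: among the nodes that have decoded a unicast message, only one needs to transmit again. We apply it repeatedly, at dyadic times, to obtain a near-optimal schedule in which the influence of each transmission decays with its age. The cost of these modifications is counted level by level, as in Arora's geometric schemes \cite{Arora}. The decay allows the history to be replaced by a small sample. Enumerating samples is a familiar source of quasi-polynomial algorithms \cite{LMM,AIM}, but here the sample changes over time and an optimizer could bias it. We prevent this by deciding how long a transmission is remembered only after it has been chosen. The analysis uses martingales, as in the work of Ben-Eliezer and Yogev on adversarially robust sampling \cite{BY}. The randomness is then removed with pessimistic estimators \cite{Raghavan}.

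Section~\ref{sec:model} gives the model and states the two problems. Section~\ref{sec:schedule} presents and analyzes the algorithm for one message, and Section~\ref{sec:network} treats the network. Section~\ref{sec:lower} contains the lower bound. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{The Network Problem}

The network has $n\geq2$ nodes. The normalized power gain from $u$ to $v$ is an arbitrary known number $g_{uv}\geq0$, with $g_{uu}=0$. Transmissions do not interfere with one another. If $u$ uses a proportion $\theta$ of the channel resources and average power $P$, then $v$ collects mutual information at the rate
\begin{equation}
I_{uv}(\theta,P)=\theta\log_2\left(1+\frac{Pg_{uv}}{\theta}\right),\qquad I_{uv}(0,P)=0.
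\end{equation}
This function is nondecreasing in both arguments, concave, and homogeneous of degree one. In particular, it is superadditive.

Stream $m$ has a source $s(m)$, a nonempty set $\mathcal D(m)$ of at most $k$ other nodes as destinations, a set $\mathcal J(m)$ of candidate relays, and a weight $\pi_m>0$. Unicast is the case $k=1$. A \emph{DF chain} for stream $m$ is a list of distinct nodes $u_0=s(m)$ and $u_1,\ldots,u_J\in\mathcal J(m)$, together with resources $\theta_i,P_i\geq0$ for each $u_i$. Its length is unrestricted. Each relay must decode from its predecessors and each destination from the whole chain. As in \cite{Draper,UN}, information from different transmissions adds up, so the rate of the chain is
\begin{equation}\label{eq:rate}
\min\left\{\min_{1\leq j\leq J}\sum_{i<j}I_{u_iu_j}(\theta_i,P_i),\ \min_{d\in\mathcal D(m)}\sum_{i\leq J}I_{u_id}(\theta_i,P_i)\right\}.
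\end{equation}
For $J=0$ this is direct transmission. For $J=1$ and $\theta_0=\theta_1$ it is at least the rate of the DF link in \cite{Sun}, because $\log(1+x)+\log(1+y)\geq\log(1+x+y)$ for $x,y\geq0$.

An \emph{allocation} gives each stream finitely many chains, and $R_m$ is the sum of their rates. When $u$ transmits for stream $m$, its channel resources are charged to a given control node $c(m,u)$. The allocation is \emph{feasible} if the total power of each node $u$ is at most $P_u^{\max}>0$ and the total channel resource charged to each control node $t$ is at most $\beta_t>0$. We consider two objectives:
\begin{equation}
(\mathrm P)\qquad R^\star=\sup_{\text{feasible}}\ \sum_m\pi_mR_m
\qquad\text{or}\qquad
R^\star=\sup_{\text{feasible}}\ \min_m\frac{R_m}{\pi_m}.
\end{equation}

\subsection{The Single-Message Problem}

Once the resources have prices, each stream looks for its cheapest chain. We state this problem in a general form. There are $n$ nodes, a source $s$, a nonempty set $\mathcal D\not\ni s$ of at most $k$ destinations, and $N$ \emph{modes}. Mode $a$ belongs to a node $o(a)$, called its owner. Sending an amount $x>0$ of mode $a$ costs $x$ and gives every node $v$ the information $xw_a(v)$, where $w_a(v)\geq0$. The source has decoded from the start. Any other node has decoded once its total information is at least $1$.

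A \emph{schedule} is a finite sequence of transmissions such that each owner has decoded before it transmits and every destination has decoded at the end. The problem is
\begin{equation}
(\mathrm C)\qquad C^\star=\inf\{\text{total cost of a schedule}\}.
\end{equation}
Suppose that there is one destination and one mode per node. If amounts are energies, (C) is minimum-energy accumulative routing \cite{Chen}. If they are durations, it is minimum-delay routing with mutual information accumulation \cite{UN}.

In both problems the data are rational, and $\Lambda$ denotes the input length in bits. In the algorithms below, $\epsilon=1/q$ for an integer $q\geq12$. Rescaling $\epsilon$ by a constant gives the statements in the introduction.

\section{Relay Selection for One Message}\label{sec:schedule}

\subsection{Slotted Runs}

We use the parameters
\begin{equation}\label{eq:param}
\begin{gathered}
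T=(q+1)n,\qquad H=\lfloor\log_2T\rfloor+1,\qquad \kappa=\frac{\epsilon}{kH},\\
z=k(H+1)+1,\qquad Q=8nT,\qquad K=\frac{2\lceil\log_2Q\rceil}{\kappa\epsilon^2}.
\end{gathered}
\end{equation}
Given a guess $C$ of the optimal cost, we measure amounts in units of $C/(qn)$ and rescale the numbers $w_a(v)$ accordingly. The guess then equals $T-n$.

The schedules that we construct have $T$ slots. Each slot contains one main transmission and at most $k$ extra transmissions, called boosts. Let $2^{h(\tau)}$ be the largest power of two that divides $\tau$. A boost in slot $\tau$ has the amount
\begin{equation}
r_\tau=\kappa2^{h(\tau)}.
\end{equation}
Large boosts are thus rare. Since $\sum_{\tau\leq T}2^{h(\tau)}\leq\sum_{h=0}^{H-1}2^h\lfloor T/2^h\rfloor\leq TH$, all boosts together cost at most $k\kappa TH=\epsilon T$.

Let $a_1,a_2,\ldots$ be the main modes. At the end of slot $\tau$, slot $\sigma\leq\tau$ has \emph{age} $\tau-\sigma+1$. We clip its contribution according to its age and put
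\begin{equation}\label{eq:X}
X_{\sigma,\tau}(v)=\min\left\{w_{a_\sigma}(v),\frac{2}{\kappa(\tau-\sigma+1)}\right\},\qquad
X_\tau(v)=\sum_{\sigma\leq\tau}X_{\sigma,\tau}(v).
\end{equation}

\begin{deff}\label{def:run}
A \emph{run} consists of node sets $Z_0=\{s\},Z_1,\ldots,Z_T$ and, for each slot $\tau$, a main mode $a_\tau$ and a set $B_\tau$ of at most $k$ boost modes. Each $Z_\tau$ contains $s$ and has at most $z$ elements. The owners of $a_\tau$ and of the modes in $B_\tau$ lie in $Z_{\tau-1}$.

A node $v\in Z_\tau\setminus Z_{\tau-1}$ is an \emph{unaided entrant} in slot $\tau$ if $r_\tau w_b(v)<1$ for all $b\in B_\tau$. The run has \emph{level} $\gamma>0$ if $\mathcal D\subseteq Z_T$ and, in every slot $\tau$, every unaided entrant $v$ satisfies $X_\tau(v)\geq\gamma$.
\end{deff}

A run of level $\gamma$ yields a schedule. In slot $\tau$, send the amount $1/\gamma$ of $a_\tau$ and the amount $r_\tau$ of each mode in $B_\tau$. An unaided entrant has then received at least $X_\tau(v)/\gamma\geq1$, and any other new member of $Z_\tau$ decodes from a boost. By induction, all of $Z_\tau$ has decoded at the end of slot $\tau$. The cost is at most
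\begin{equation}\label{eq:runcost}
T(1/\gamma+\epsilon).
\end{equation}

The converse is our main structural result.

\begin{lem}\label{lem:structure}
If there is a schedule of cost at most $T-n$, then there is a run of level $1$.
\end{lem}

The proof is in Appendix~\ref{app:structure}. Its idea is as follows. Clipping harms only those nodes that have a strong link from an old transmitter. At the end of slot $\tau$, we pretend that every node within reach of one boost from the last $2^{h(\tau)}$ main modes has decoded. There may be far too many such nodes to pay for. However, the rest of the schedule can be changed, at no extra cost, so that at most $k$ of them are ever needed. We pay for those and abandon the others.

\subsection{The Sampling Game and Algorithm $\mathcal S$}

The vector $X_\tau$ can take exponentially many values, so we cannot search over it directly. We estimate it from a sample instead. Each slot $\sigma$ receives an independent \emph{lifetime} $L_\sigma\in\{1,\ldots,T\}$ with
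\begin{equation}
\Pr[L_\sigma\geq j]=p_j=\min\{1,K/j\},\qquad 1\leq j\leq T.
\end{equation}
The \emph{sample} at time $\tau$ consists of the triples $(\sigma,a_\sigma,L_\sigma)$ with $\sigma\leq\tau$ and $L_\sigma\geq\tau-\sigma+1$. It is determined by the previous sample and by $(a_\tau,L_\tau)$. In turn, it determines the estimate
\begin{equation}\label{eq:Y}
Y_\tau(v)=\sum_{\sigma\leq\tau}Y_{\sigma,\tau}(v),\qquad
Y_{\sigma,\tau}(v)=\frac{\mathbf 1\{L_\sigma\geq\tau-\sigma+1\}}{p_{\tau-\sigma+1}}X_{\sigma,\tau}(v).
\end{equation}

A controller builds a run by playing the following game against chance. Slot $\tau$ has three stages.
\begin{enumerate}
\item[(a)] The controller chooses $a_\tau$ with $o(a_\tau)\in Z_{\tau-1}$.
\item[(b)] The lifetime $L_\tau$ is drawn and the sample is updated. If the sample has more than $2KH$ entries, the controller loses.
\item[(c)] The controller chooses $B_\tau$ and $Z_\tau$ as in Definition~\ref{def:run}, subject to $Y_\tau(v)\geq1-3\epsilon$ for every unaided entrant $v$.
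\end{enumerate}
The controller wins if it completes slot $T$ with $\mathcal D\subseteq Z_T$. The order of (a) and (b) is essential. A controller that knew the lifetimes in advance could put its best modes in the long-lived slots, and $Y_\tau$ would then overstate what the nodes have received.

A \emph{position} of the game consists of the slot, the stage, the current set $Z$, the current sample and, at stage (b), the chosen mode. Let $V$ be the largest probability of winning from a position. It can be computed by backward induction.

To control the error of the estimate, let $\eta=2/(\kappa K)$. For every slot $\tau$, node $v$ and $0\leq i\leq T$, define
\begin{equation}\label{eq:M}
M^{\pm}_{\tau,v}(i)=\prod_{\sigma\leq\min\{i,\tau\}}\left(1\pm\frac{\epsilon}{\eta}\big(Y_{\sigma,\tau}(v)-X_{\sigma,\tau}(v)\big)\right).
\end{equation}

\begin{lem}\label{lem:sample}
Suppose that each $a_\sigma$ is chosen as a function of $L_1,\ldots,L_{\sigma-1}$.
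\begin{enumerate}
\item[(i)] Each $M^\pm_{\tau,v}(i)$ is a positive martingale in $i$ with initial value $1$.
\item[(ii)] If $M^-_{\tau,v}(\tau)\leq Q$ and $X_\tau(v)\geq1$, then $Y_\tau(v)\geq1-3\epsilon$.
\item[(iii)] If $M^+_{\tau,v}(\tau)\leq Q$ and $Y_\tau(v)\geq1-3\epsilon$, then $X_\tau(v)\geq1-6\epsilon$.
\item[(iv)] With probability at least $7/8$, no sample has more than $2KH$ entries.
\end{enumerate}
\end{lem}

Lemma~\ref{lem:sample} is proved in Appendix~\ref{app:sample}.

It remains to choose the guesses. Give the link $(u,v)$ the length $1/\max_{a:o(a)=u}w_a(v)$, which is infinite if no mode of $u$ reaches $v$. Let $C_0$ be the least number such that all destinations can be reached from $s$ through links of length at most $C_0$. Forwarding along a tree gives $C^\star\leq nC_0$. The set of nodes reachable through links shorter than $C_0$ misses a destination. A node outside this set that decodes first has collected at most $1/C_0$ per unit of cost. Hence
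\begin{equation}\label{eq:C0}
C_0\leq C^\star\leq nC_0,
\end{equation}
and (C) is feasible exactly when $C_0$ is finite.

\medskip
\noindent\textbf{Algorithm $\mathcal S$:} For each guess $C=(1+\epsilon)^jC_0$ with integer $j\geq1$ and $C\leq(1+\epsilon)nC_0$, perform the following steps. Return the cheapest schedule found.
\begin{enumerate}
\item Compute $V$ at all positions. If its initial value is below $3/4$, discard the guess.
\item Play the game once, making optimal moves for the controller. In slot $i$, replace the random draw by a lifetime of positive probability that minimizes
\begin{equation}\label{eq:Psi}
\Psi=1-V(\text{resulting position})+\frac1Q\sum_{\tau=1}^T\sum_vM^+_{\tau,v}(i).
\end{equation}
\item Convert the resulting run into a schedule, using $\gamma=1-6\epsilon$.
\end{enumerate}
The products in \eqref{eq:Psi} depend on the full history. They are needed only along the single play in Step 2 and are not part of a position.

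\subsection{Performance Analysis of Algorithm $\mathcal S$}

\begin{thm}\label{thm:schedule}
For every feasible instance of (C) with $n$ nodes, $N$ modes and at most $k$ destinations, the deterministic Algorithm~$\mathcal S$ returns a schedule of cost at most $(1+18\epsilon)C^\star$. Its running time is
\begin{equation}
\poly(\Lambda)\cdot(nN/\epsilon)^{O(k\epsilon^{-3}\log^3(n/\epsilon))}.
\end{equation}
\end{thm}

\begin{IEEEproof}
We first show that a guess $C>C^\star$ is not discarded. By Lemma~\ref{lem:structure}, there is a run of level $1$. Let the controller follow this fixed run for as long as its moves are allowed. For this sequence of modes, Lemma~\ref{lem:sample}(i) and Markov's inequality show that some $M^-_{\tau,v}(\tau)$ exceeds $Q$ with probability at most $nT/Q=1/8$. If none does, all moves are allowed by Lemma~\ref{lem:sample}(ii). Together with Lemma~\ref{lem:sample}(iv), this gives a winning probability of at least $3/4$.

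Next consider any guess that is not discarded. Initially $\Psi\leq1/4+nT/Q<1$. An optimal move of the controller changes neither $V$ nor the products. A random draw preserves the expectation of $V$ by the definition of $V$, and that of each product by Lemma~\ref{lem:sample}(i). The lifetime chosen in Step 2 therefore does not increase $\Psi$, and $\Psi<1$ when the game ends. At that point $V$ is $0$ or $1$, and all products are positive. Thus the game is won and every $M^+_{\tau,v}(\tau)$ is less than $Q$. By Lemma~\ref{lem:sample}(iii), the run has level $1-6\epsilon$, so Step 3 produces a schedule.

By \eqref{eq:C0}, some guess satisfies $C^\star<C\leq(1+\epsilon)C^\star$. By \eqref{eq:runcost} and $\epsilon\leq1/12$, its schedule costs, in the original units, at most
\begin{equation*}
\frac{C}{qn}\,T\left(\frac1{1-6\epsilon}+\epsilon\right)\leq(1+\epsilon)^2(1+13\epsilon)C^\star\leq(1+18\epsilon)C^\star.
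\end{equation*}

There are $O(\epsilon^{-1}\log n)$ guesses. For each, there are at most $3TN(n+1)^z(NT^2+1)^{2KH}$ nonterminal positions, and each has at most $T+N+(N+1)^k(n+1)^z$ moves. By \eqref{eq:param}, $z+KH=O(k\epsilon^{-3}\log^3(n/\epsilon))$. All values of $V$ are multiples of $(T!)^{-T}$. The estimates and products are rational numbers whose length is polynomial in $\Lambda$ and $T$. The stated time bound follows.
\end{IEEEproof}

\section{Network-Wide Resource Allocation}\label{sec:network}

We now place a price adjustment loop around Algorithm~$\mathcal S$. Let $\mu_u>0$ be the price of power at node $u$, and let $\omega_t>0$ be the price of channel resources at control node $t$. A transmission $(\theta,P)$ by $u$ for stream $m$ then costs $\omega_{c(m,u)}\theta+\mu_uP$. Let $C_m$ be the infimum of the cost of a chain of rate at least $1$ for stream $m$. Although $\theta$ and $P$ are continuous, a few modes per node suffice.

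\begin{lem}\label{lem:modes}
Given positive rational prices and a stream $m$, one can construct in polynomial time an instance of (C) with at most $qn$ modes and $C^\star\leq(1+\epsilon)^2C_m$. Every schedule for this instance can be converted in polynomial time into a chain of the same cost and of rate at least $1$.
\end{lem}

The proof is in Appendix~\ref{app:modes}. A stream with an unreachable destination can be ignored for the weighted objective, and it forces $R^\star=0$ for the max-min objective. We may thus assume that every $C_m$ is finite. Then $0<R^\star<\infty$, where finiteness follows from $I_{uv}(\theta,P)\leq Pg_{uv}/\ln2$.

A \emph{bundle} is a set of chains that provides one unit of the objective. For the weighted objective, it is one chain of rate at least $1/\pi_m$ for some stream $m$. For the max-min objective, it has one chain of rate at least $\pi_m$ for every stream $m$. Let $e$ range over the $E$ power and channel budgets. The \emph{usage} $f_e$ of a bundle is the fraction of budget $e$ that it consumes. The following loop is the packing method of Garg and K\"onemann \cite{GK}.

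\medskip
\noindent\textbf{Algorithm $\mathcal P$:} Start with $y_e=1$ and $\lambda_e=0$ for all $e$.
\begin{enumerate}
\item Price resource $e$ at $\bar y_e$ divided by its budget, where $\bar y_e$ is $y_e$ rounded up to a power of $1+\epsilon$. For each stream, find a chain of rate at least $1$ using Lemma~\ref{lem:modes} and Algorithm~$\mathcal S$.
\item For the weighted objective, scale the chain of each stream $m$ by $1/\pi_m$ and keep the cheapest. For the max-min objective, scale it by $\pi_m$ and keep all of them. Let $f$ be the usage of this bundle.
\item Add the bundle to the allocation, scaled by $\delta=1/\max_ef_e$. For all $e$, replace $\lambda_e$ by $\lambda_e+\delta f_e$ and $y_e$ by $y_e(1+\epsilon\delta f_e)$.
\item If $\lambda=\max_e\lambda_e$ is less than $q^2\lceil\log_2E\rceil$, go to Step 1. Otherwise divide the allocation by $\lambda$ and return it.
\end{enumerate}

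\begin{thm}\label{thm:network}
Consider Problem (P), with either objective, arbitrary gains and at most $k$ destinations per stream. The deterministic Algorithm~$\mathcal P$ returns a feasible allocation of value at least $(1-23\epsilon)R^\star$. Its running time is
\begin{equation}
\poly(\Lambda)\cdot(n/\epsilon)^{O(k\epsilon^{-3}\log^3(n/\epsilon))}.
\end{equation}
\end{thm}

\begin{IEEEproof}
Step 4 makes the allocation feasible. Its value is at least $\Delta/\lambda$, where $\Delta$ is the sum of the numbers $\delta$ over all rounds.

Fix a round. At its prices, any feasible allocation costs at most $\sum_e\bar y_e$ and, by homogeneity, at least $\sum_mC_mR_m$. The infimum of the cost of a bundle is $\min_mC_m/\pi_m$ for the weighted objective and $\sum_m\pi_mC_m$ for the max-min objective. In both cases, this infimum times the value of the allocation is at most $\sum_mC_mR_m$. The infimum is therefore at most $\sum_e\bar y_e/R^\star$. Lemma~\ref{lem:modes} and Theorem~\ref{thm:schedule} now give
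\begin{equation*}
\sum_ey_ef_e\leq\sum_e\bar y_ef_e\leq\frac{\rho}{R^\star}\sum_ey_e,\qquad \rho=(1+18\epsilon)(1+\epsilon)^3\leq\exp(21\epsilon).
\end{equation*}
So the round multiplies $\sum_ey_e$ by at most $1+\epsilon\rho\delta/R^\star$. On the other hand, $0\leq\delta f_e\leq1$ implies $y_e\geq(1+\epsilon)^{\lambda_e}$. At termination,
\begin{equation*}
\lambda\ln(1+\epsilon)\leq\ln E+\epsilon\rho\Delta/R^\star.
\end{equation*}
Using $\ln E\leq\epsilon^2\lambda$ and $\ln(1+\epsilon)\geq\epsilon-\epsilon^2/2$, we obtain
\begin{equation*}
\Delta/\lambda\geq(1-3\epsilon/2)R^\star/\rho\geq(1-23\epsilon)R^\star.
\end{equation*}

Every round raises some $\lambda_e$ by $1$, so there are $O(Eq^2\log E)$ rounds. Since $1\leq y_e\leq\exp(\epsilon\lambda_e)$, the rounded prices have length polynomial in $\Lambda$ and $q$ in every round. Each round calls Algorithm~$\mathcal S$ once per stream, with $N\leq qn$. This gives the time bound.
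\end{IEEEproof}

\section{Necessity of Quasi-Polynomial Time}\label{sec:lower}

The ETH implies that 3-SAT formulas with $\nu$ clauses cannot be decided deterministically in time $2^{o(\nu)}$ \cite{IPZ}. Under this hypothesis, the running times above cannot be made polynomial.

\begin{thm}\label{thm:lower}
Assume the ETH. There is a constant $\epsilon_0>0$ such that, for every $c>0$, no deterministic algorithm approximates the optimal value of (C), or that of (P), within a factor $1+\epsilon_0$ in time $\Lambda^{O(\log^{1-c}\Lambda)}$. This holds even for one stream with one destination and symmetric gains.
\end{thm}

Appendix~\ref{app:lower} gives a reduction from the free games of \cite{AIM}. The first half of a route selects the answers of one player, and the second half selects those of the other. Weak long links make the second half cheaper when the answers are accepted.

\section{Discussions}\label{sec:disc}

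The sample is used only to select relays. In the schedule that is finally transmitted, a receiver may combine signals from all earlier transmitters, whether or not they remain in the sample. The algorithm thus keeps the full benefit of accumulation while its decisions depend on polylogarithmically many past transmissions.

Algorithm~$\mathcal P$ is a dual decomposition, like the algorithm of \cite{Sun}. Each price is updated from the usage of its own resource, and the streams solve separate subproblems. It is not a local algorithm, however: Algorithm~$\mathcal S$ needs all gains among the nodes of a stream, and the rounds need global coordination. The exponent is also too large for direct implementation. The results concern the complexity of the problem.

Our proofs use the fact that a transmission has a single owner and can be scaled freely at linear cost. They do not cover a positive minimum channel share, such as the constant $\theta_{\min}$ in \cite{Sun}, or per-packet energy caps. Nor do they cover interference or coherent beamforming. The optimum in (P) is taken over allocations of DF chains and is not the information-theoretic capacity.

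\section{Conclusion}\label{sec:concl}

For DF networks with orthogonal, divisible channels and average power budgets, we have shown that power allocation, channel allocation, relay selection and decoding order can be optimized jointly to any fixed accuracy in quasi-polynomial time. This holds for any number of cooperating relays, when each stream has at most polylogarithmically many destinations. Under the ETH, polynomial time is impossible for general gains. Two questions remain open. The first is the exact exponent, which for unicast lies between roughly the first and the third power of the logarithm of the input length. The second is whether a polynomial-time scheme exists when the gains follow a path-loss law in the plane.

\appendices

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

Fix a schedule of cost at most $T-n$. Order the nodes by the transmission after which they decode. The source comes first, ties are broken arbitrarily, and nodes that never decode come last. Call this order $\prec$.

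\subsection{Sparse Plans}

For a nonnegative vector $x$ indexed by the modes, let $W(x)$ consist of the destinations and the owners of the modes in $\supp(x)$. Let $F$ be a set of nodes that are regarded as having decoded, and let $b_v>0$ be a remaining demand for each $v\notin F$. We call $x$ a \emph{plan} for $(F,b)$ if
\begin{equation}\label{eq:plan}
\sum_{a:\,o(a)\prec v}x_aw_a(v)\geq b_v\qquad\text{for all }v\in W(x)\setminus F.
\end{equation}
Its cost is $\sum_ax_a$. The total amounts of the modes in the fixed schedule form a plan for $F=\{s\}$ and $b_v=1$, since every node that transmits before $v$ has decoded precedes $v$.

The next lemma is the form of the wavepath property \cite{Chen,UN} that we need.

\begin{lem}\label{lem:sparse}
Given a plan for $(F,b)$, there is a plan $x$ for $(F,b)$, with no greater cost and with support contained in the given support, such that
\begin{equation}\label{eq:sparse}
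|\supp(x)|\leq n\qquad\text{and}\qquad|W(x)\cap F|\leq k.
\end{equation}
\end{lem}

\begin{IEEEproof}
Among the plans that meet the conditions on cost and support, take $x$ with the smallest support. Suppose that $|\supp(x)|>|W(x)\setminus F|$. Then there is a nonzero vector $x'$, supported in $\supp(x)$, at which the left side of \eqref{eq:plan} vanishes for all $v\in W(x)\setminus F$. Choose its sign so that $\sum_ax'_a\leq0$. It then has a negative entry. Move from $x$ in the direction $x'$ until a coordinate reaches zero. The cost does not increase, the left sides in \eqref{eq:plan} are unchanged, and $W(x)$ can only shrink. This gives a plan with smaller support, a contradiction.

Hence $|\supp(x)|\leq|W(x)\setminus F|\leq n$. It follows that
\begin{equation*}
|W(x)|\leq k+|\supp(x)|\leq k+|W(x)\setminus F|,
\end{equation*}
which is the second bound.
\end{IEEEproof}

\subsection{The Main Modes}

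Let $F_0=\{s\}$, and let $x^0$ be obtained from the initial plan by Lemma~\ref{lem:sparse}. We construct modes $a_\tau$, sets $F_\tau$ and vectors $x^\tau$ such that $x^\tau$ is a plan for $(F_\tau,b^\tau)$ satisfying \eqref{eq:sparse}, where
\begin{equation*}
b^\tau_v=1-\sum_{\sigma\leq\tau}w_{a_\sigma}(v).
\end{equation*}
We stop as soon as $\mathcal D\subseteq F_\tau$.

Suppose that $\mathcal D\not\subseteq F_{\tau-1}$. Then $x^{\tau-1}\neq0$ by \eqref{eq:plan}. Among the owners of the modes in its support, the first in the order $\prec$ lies in $F_{\tau-1}$, since otherwise its constraint in \eqref{eq:plan} would have left side zero. Let $a_\tau$ be a mode of this owner in $\supp(x^{\tau-1})$. Define
\begin{align*}
\mathcal I_\tau&=\{\tau-2^{h(\tau)}+1,\ldots,\tau\},\\
G_\tau&=\{v:\ r_\tau w_{a_\sigma}(v)\geq1\text{ for some }\sigma\in\mathcal I_\tau\},\\
F_\tau&=F_{\tau-1}\cup G_\tau\cup\{v:\ b_v^\tau\leq0\}.
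\end{align*}
Reduce coordinate $a_\tau$ of $x^{\tau-1}$ by $1$, or to zero if it is less than $1$. In each constraint of \eqref{eq:plan}, the left side falls by at most $w_{a_\tau}(v)$ and the right side falls by exactly $w_{a_\tau}(v)$. No new constraint appears. The result is therefore a plan for $(F_\tau,b^\tau)$. Apply Lemma~\ref{lem:sparse} to it to obtain $x^\tau$.

Neither the cost nor the support ever grows. Each step lowers the cost by at least $1$ or removes a mode from the support. The first can happen at most $T-n$ times and the second at most $n$ times. So the construction stops at some time $T'\leq T$.

\subsection{The Boosts}

For $\tau\leq T'$, put $A_\tau=W(x^\tau)\cap F_\tau$. Then $|A_\tau|\leq k$, $o(a_\tau)\in A_{\tau-1}$ and $\mathcal D\subseteq A_{T'}$. Consider a node $v\in A_\tau\setminus A_{\tau-1}$. Since $W(x^\tau)\subseteq W(x^{\tau-1})$, we have $v\notin F_{\tau-1}$. There are two cases.

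\textbf{Case 1:} $v\in G_\tau$. Choose $\sigma\in\mathcal I_\tau$ with $r_\tau w_{a_\sigma}(v)\geq1$, call $\sigma$ a \emph{witness} for slot $\tau$, and put $a_\sigma$ into $B_\tau$. These are the only boosts. Each slot thus has at most $k$ witnesses and at most $k$ boosts.

\textbf{Case 2:} $v\notin G_\tau$. Then $b^\tau_v\leq0$. Also $v\notin G_i$ for all $i\leq\tau$, because $G_i\subseteq F_{\tau-1}$ for $i<\tau$. Fix $\sigma\leq\tau$, and let $i$ maximize $h(i)$ over $\sigma\leq i\leq\tau$. The integers $i\pm2^{h(i)}$ are multiples of $2^{h(i)+1}$, so they lie outside $[\sigma,\tau]$. Consequently $\sigma\in\mathcal I_i$ and $\tau-\sigma+1<2^{h(i)+1}$. From $v\notin G_i$ we obtain
\begin{equation*}
w_{a_\sigma}(v)<\frac1{\kappa2^{h(i)}}<\frac2{\kappa(\tau-\sigma+1)}.
\end{equation*}
Thus no term of \eqref{eq:X} is clipped, and $X_\tau(v)=1-b^\tau_v\geq1$.

\subsection{The Sets $Z_\tau$}

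For $\tau\leq T'$, let
\begin{equation*}
Z_\tau=\{s\}\cup A_\tau\cup\{o(a_\sigma):\ \sigma\text{ is a witness for some slot }i\text{ with }\sigma\leq\tau<i\}.
\end{equation*}
Then $Z_0=\{s\}$. Any slot $i$ that contributes to the last set has $\tau\in\mathcal I_i$. The intervals $\mathcal I_i$ with a given value of $h(i)$ are disjoint, so at most $H$ slots contribute. Hence $|Z_\tau|\leq1+k+kH=z$.

The owner of $a_\tau$ lies in $A_{\tau-1}\subseteq Z_{\tau-1}$. Now let $\sigma\leq\tau$ be a witness for a slot $i\geq\tau$. Then $o(a_\sigma)\in Z_{\tau-1}$: we have just seen this for $\sigma=\tau$, and for $\sigma<\tau$ it holds by definition. This shows both that the owners of the boosts in $B_\tau$ lie in $Z_{\tau-1}$ and that $Z_\tau\setminus Z_{\tau-1}\subseteq A_\tau\setminus A_{\tau-1}$. Every unaided entrant therefore falls under Case 2 and has $X_\tau(v)\geq1$.

Finally, for $T'<\tau\leq T$, let $a_\tau=a_1$, which is owned by $s$, and put $B_\tau=\emptyset$ and $Z_\tau=Z_{T'}$. Since $\mathcal D\subseteq Z_{T'}$, this is a run of level $1$. \hfill$\blacksquare$

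\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Fix $\tau$ and $v$, and omit $v$ from the notation. Consider a slot $\sigma$ of age $j=\tau-\sigma+1$. If $j\leq K$, then $Y_{\sigma,\tau}=X_{\sigma,\tau}$. If $j>K$, both numbers lie between $0$ and $(j/K)\cdot2/(\kappa j)=\eta$. In either case, $|Y_{\sigma,\tau}-X_{\sigma,\tau}|\leq\eta$. Hence $\xi_\sigma=\epsilon(Y_{\sigma,\tau}-X_{\sigma,\tau})/\eta$ satisfies
\begin{equation*}
|\xi_\sigma|\leq\epsilon,\qquad \xi_\sigma^2\leq\frac{\epsilon^2}{\eta}(X_{\sigma,\tau}+Y_{\sigma,\tau}).
\end{equation*}
The lifetime $L_\sigma$ is independent of the earlier lifetimes, which determine $a_\sigma$. So $\xi_\sigma$ has conditional mean zero. The factors $1\pm\xi_\sigma$ are thus positive with conditional mean one, which proves (i).

Since $\ln(1+\xi)\geq\xi-\xi^2$ for $|\xi|\leq1/2$,
\begin{equation*}
\ln M^\pm_{\tau,v}(\tau)\geq\frac\epsilon\eta\big[\pm(Y_\tau-X_\tau)-\epsilon(X_\tau+Y_\tau)\big].
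\end{equation*}
By \eqref{eq:param}, $\eta\ln Q\leq\epsilon^2$. Therefore $M^\pm_{\tau,v}(\tau)\leq Q$ implies
\begin{equation*}
\pm(Y_\tau-X_\tau)\leq\epsilon(X_\tau+Y_\tau+1).
\end{equation*}
Under the assumptions of (ii) and (iii), respectively, this gives
\begin{align*}
Y_\tau&\geq\frac{(1-\epsilon)X_\tau-\epsilon}{1+\epsilon}\geq\frac{1-2\epsilon}{1+\epsilon}\geq1-3\epsilon,\\
X_\tau&\geq\frac{(1-\epsilon)Y_\tau-\epsilon}{1+\epsilon}\geq\frac{1-5\epsilon}{1+\epsilon}\geq1-6\epsilon.
\end{align*}

For (iv), the size $S_\tau$ of the sample at time $\tau$ is a sum of independent indicators. Its mean is at most $\sum_{j\leq T}K/j\leq KH$, so $\mathbb E[2^{S_\tau}]\leq\exp(KH)$. By Markov's inequality and $KH\geq3\ln Q$,
\begin{equation*}
\Pr[S_\tau>2KH]\leq4^{-KH}\exp(KH)\leq\exp(-KH/3)\leq1/Q.
\end{equation*}
A union bound over the slots gives a probability of at most $T/Q\leq1/8$. \hfill$\blacksquare$

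\section{Proof of Lemma~\ref{lem:modes}}\label{app:modes}

For $u\in\{s(m)\}\cup\mathcal J(m)$ and $1\leq j\leq q$, create a mode $a=(u,j)$ owned by $u$. One unit of this mode uses
\begin{equation*}
\theta_a=\frac{j}{(q+1)\,\omega_{c(m,u)}},\qquad P_a=\frac{q+1-j}{(q+1)\,\mu_u},
\end{equation*}
which costs exactly $1$. Let $w_a(v)$ be a rational number between $I_{uv}(\theta_a,P_a)/(1+\epsilon)$ and $I_{uv}(\theta_a,P_a)$. Such a number can be computed in polynomial time.

Take a chain of rate at least $1$. Suppose that its node $u$ spends $x>0$, of which the fraction $\phi$ pays for channel resources. Put $j=\max\{1,\lceil q\phi\rceil\}$, so that $q\phi\leq j\leq q\phi+1$. The amount $(1+\epsilon)x$ of mode $(u,j)$ spends $xj/q\geq\phi x$ on channel resources and $x(q+1-j)/q\geq(1-\phi)x$ on power. By monotonicity and homogeneity of $I_{uv}$, the amount $(1+\epsilon)^2x$ delivers at least as much information as the original transmission, even after rounding. Sending these amounts in the order of the chain is a schedule. Hence $C^\star\leq(1+\epsilon)^2C_m$.

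Conversely, take a schedule. List its transmitters in the order of their first transmissions, and give each the sum of the channel resources and the sum of the powers that it uses. The cost is unchanged. Each relay decoded from nodes that precede it in this list, and $I_{uv}$ is superadditive. So the rate \eqref{eq:rate} of this chain is at least $1$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In a \emph{free game}, two players receive independent uniform questions $i$ and $j$. Without communicating, they give answers $\alpha$ and $\alpha'$ from a finite set $\Sigma$, and they obtain the payoff $\Pi(i,j,\alpha,\alpha')\in\{0,1\}$. The value of the game is the largest expected payoff. We use the following result of Aaronson, Impagliazzo and Moshkovitz \cite{AIM}. There are a constant $\zeta\in(0,1)$ and a reduction, running in time $2^{\sqrt\nu\,\mathrm{polylog}\,\nu}$, from 3-SAT formulas with $\nu$ clauses to explicitly listed free games. The value is $1$ if the formula is satisfiable and at most $1-\zeta$ otherwise.

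Duplicating all questions of a player equally often does not change the value. We may therefore assume that each player has $\ell\geq8/\zeta$ questions.

\subsection{Problem (C)}

Arrange the nodes in layers $0,\ldots,2\ell+2$. Layer $0$ is the source, layer $\ell+1$ is a single middle node, and layer $2\ell+2$ is the destination. For $1\leq i,j\leq\ell$, layer $i$ has a node $u_{i,\alpha}$ for each $\alpha\in\Sigma$, and layer $\ell+1+j$ has a node $v_{j,\alpha'}$ for each $\alpha'\in\Sigma$. Every node has one mode, and the gains $w$ are symmetric. The gain between nodes in consecutive layers is $1$. The gain of the \emph{long link} between $u_{i,\alpha}$ and $v_{j,\alpha'}$ is $\Pi(i,j,\alpha,\alpha')/(2\ell)$. All other gains are zero. Forwarding from layer to layer shows that $C^\star\leq2\ell+2<n$.

Suppose that the value is $1$, and select the nodes given by perfect strategies. Let the source and the $\ell$ selected nodes $u_{i,\alpha}$ send $1$ each. Every selected node $v_{j,\alpha'}$ has then collected $1/2$. Let the middle node and the next $\ell-1$ selected nodes send $1/2$ each, and let the last selected node send $1$. This shows that
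\begin{equation}\label{eq:yes}
C^\star\leq3\ell/2+2\leq(3+\zeta/2)\ell/2.
\end{equation}

Now suppose that the value is at most $1-\zeta$, and take a schedule of cost less than $2\ell$. The long links give each node less than $1$. For $1\leq l\leq2\ell+2$, consider a node that decodes first among the layers numbered $l$ or higher. It has heard only layers below $l$. It must therefore lie in layer $l$ and obtain from layer $l-1$ whatever the long links do not supply.

Let $x_{i,\alpha}$ be the total amount sent by $u_{i,\alpha}$, and put $x_i=\sum_\alpha x_{i,\alpha}$. Layer $i+1$ has no long links from lower layers, so $x_i\geq1$. Let $v_{j,\alpha'_j}$ be the node found above in layer $\ell+1+j$. Then layer $\ell+j$ sends at least
\begin{equation*}
1-\frac1{2\ell}\sum_{i,\alpha}x_{i,\alpha}\Pi(i,j,\alpha,\alpha'_j).
\end{equation*}
Put $\varphi_i=\max_\alpha\ell^{-1}\sum_j\Pi(i,j,\alpha,\alpha'_j)\leq1$. The bound on the value gives $\sum_i\varphi_i\leq(1-\zeta)\ell$. Summing over the layers, the cost is at least
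\begin{equation}\label{eq:no}
\ell+\sum_ix_i(1-\varphi_i/2)\geq2\ell-\frac12\sum_i\varphi_i\geq(3+\zeta)\ell/2.
\end{equation}
The final bound also holds for schedules of cost at least $2\ell$. The bounds \eqref{eq:yes} and \eqref{eq:no} differ by a factor of at least $1+\zeta/7$.

\subsection{Problem (P)}

Use the same nodes, all as candidate relays of one stream of weight $1$. There is one control node, and every budget equals $1$. Put $\Gamma=2\ell n^3$ and $g_{uv}=2^{\Gamma w_u(v)}-1$. These gains are integers of polynomial length. We claim that
\begin{equation}\label{eq:transfer}
\Gamma/C^\star\leq R^\star\leq\Gamma/C^\star+2n\leq(1+1/n)\,\Gamma/C^\star.
\end{equation}

Given a schedule of cost $C$ in which $u$ sends a total of $x_u$, set $\theta_u=P_u=x_u/C$. Then $I_{uv}(\theta_u,P_u)=\Gamma x_uw_u(v)/C$, and we obtain a feasible chain of rate at least $\Gamma/C$. This proves the first inequality.

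For the second, $1+Pg/\theta\leq(1+g)(1+P/\theta)$ gives $I_{uv}(\theta,P)\leq\Gamma\theta w_u(v)+2P$. Consider a chain of rate $R$ with total channel resource $\bar\theta$ and total power $\bar P$. If $R>2\bar P$, the amounts $\Gamma\theta_i/(R-2\bar P)$ form a schedule. In all cases, therefore, $R\leq\Gamma\bar\theta/C^\star+2\bar P$. Summing over the chains of a feasible allocation proves the second inequality. The third follows from $C^\star<n$.

Since $1/n<\zeta/16$, \eqref{eq:transfer} leaves a constant gap for (P) as well. For a small enough constant $\epsilon_0$, a $(1+\epsilon_0)$-approximation of either problem thus decides the formula. Both instances have $\log\Lambda\leq\sqrt\nu\,\mathrm{polylog}\,\nu$. A running time of $\Lambda^{O(\log^{1-c}\Lambda)}$ would therefore be $2^{o(\nu)}$, contrary to the ETH. \hfill$\blacksquare$

\end{document}
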